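# A Note on the Scales at which Error Estimates for Interior Penalty Methods Fail

Claude

*Autonomous unpublished manuscript*

**Summary.** Izmailov and Solodov derived asymptotic error estimates for the logarithmic and inverse barrier methods under the Mangasarian–Fromovitz constraint qualification and quadratic growth. We determine how far the estimate by the square root of the duality gap extends to arbitrary stationary points of the subproblems. The data have Lipschitz second derivatives, and the constants in all assumptions are kept fixed. The estimate then holds on no uniform neighborhood of the solution, but near the solution it can fail only at boundedly many orders of magnitude of the error. For a fixed number $n\ge2$ of variables and $m$ constraints, the worst-case number of these orders is $\Theta(m^{\lfloor n/2\rfloor})$. When all constraints are active it can still be $2^{\Omega(\sqrt m)}$, with $n=O(m)$ and constants polynomial in $m$.

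## 1 Introduction and Preliminaries

Let $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable, and let $\bar x$ be a local solution of the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in D=\{x\in\mathbb R^n\mid G(x)\le0\}.\tag{1}$$

Interior penalty methods [7] approach $\bar x$ from within $D^0=\{x\mid G(x)<0\}$ by minimizing

$$\varphi_\sigma(x)=f(x)+\sigma\sum_{i=1}^m b(-G_i(x))\tag{2}$$

for decreasing values of $\sigma>0$. Throughout, $b$ is either the logarithmic barrier $b(t)=-\ln t$ or the inverse barrier $b(t)=1/t$.

Let $L(x,\mu)=f(x)+\langle\mu,G(x)\rangle$. A stationary point $x_\sigma$ of $\varphi_\sigma$ is also stationary for $L(\cdot,\mu_\sigma)$, where $(\mu_\sigma)_i=-\sigma b'(-G_i(x_\sigma))>0$. The *gap*

$$\eta_\sigma=-\langle\mu_\sigma,G(x_\sigma)\rangle$$

is computable. It equals $m\sigma$ for the logarithmic barrier and $\varphi_\sigma(x_\sigma)-f(x_\sigma)$ for the inverse barrier. For convex problems, weak duality gives

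$$f(x_\sigma)-f(\bar x)\le\eta_\sigma.\tag{3}$$

If $f$ also grows quadratically on $D$ away from $\bar x$, it follows that, for some constant $K$,

$$\|x_\sigma-\bar x\|\le K\eta_\sigma^{1/2}.\tag{4}$$

Izmailov and Solodov [9] studied nonconvex problems under the Mangasarian–Fromovitz constraint qualification (MFCQ) and quadratic growth. They give (4) for both barriers when the active constraints are convex [9, Theorems 4 and 7]. For the logarithmic barrier without convexity, they obtain it up to a factor $|\ln\sigma|^{1/2}$ [9, Theorem 3]. Finer results under a stronger second-order condition are given in [8, 14].

The nonconvex estimates of [9] concern subproblem solutions converging to $\bar x$, and one of their stated purposes is to provide stopping tests. Such a test is applied at a fixed $\sigma$, to whichever stationary point the solver has found. We ask how far (4) can be extended in this direction, and for this we fix the constants in the assumptions.

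Let $B$ be the closed unit ball centered at $\bar x$, and let $\kappa\ge1$. We call problem (1) *$\kappa$-regular* if the following conditions hold.

- **(R1)** Each $g\in\{f,G_1,\dots,G_m\}$ satisfies $\|g'(\bar x)\|\le\kappa$, $\|g''(x)\|\le\kappa$ and $\|g''(x)-g''(\bar x)\|\le\kappa\|x-\bar x\|$ for all $x\in B$.
- **(R2)** There is $\bar\xi$ with $\|\bar\xi\|\le1$ such that $G_i(\bar x)+\langle G_i'(\bar x),\bar\xi\rangle\le-1/\kappa$ for all $i$.
- **(R3)** $f(x)\ge f(\bar x)+\|x-\bar x\|^2/\kappa$ for all $x\in D\cap B$.

Conditions (R2) and (R3) quantify MFCQ and quadratic growth. Any problem with these two properties and locally Lipschitz second derivatives is $\kappa$-regular for some $\kappa$, after rescaling the variables.

We shall see that (4) holds on no neighborhood of $\bar x$ determined by $\kappa$, $n$ and $m$. What can be bounded is the number of orders of magnitude at which it fails. A *$K$-scale* is an interval $[\rho/K,K\rho]$ with $\rho>0$. Define the *exceptional set*

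$$\mathcal E(K)=\{\|x_\sigma-\bar x\|\ \mid\ \sigma>0,\ \ \varphi_\sigma'(x_\sigma)=0,\ \ K\eta_\sigma^{1/2}<\|x_\sigma-\bar x\|\le1/K\}.$$

Let $\nu(n,m)$ be the least integer with the following property. For every $\kappa$ there is $K\ge1$ such that, for every $\kappa$-regular problem with $n$ variables and $m$ constraints, $\mathcal E(K)$ is covered by $\nu(n,m)$ $K$-scales. Our main result is that, for either barrier,

$$\Big(\frac{m}{2d}\Big)^d\le\nu(n,m)\le\Big(\frac{100\,m}{d}\Big)^d,\qquad d=\lfloor n/2\rfloor,\quad n\ge2,\quad m\ge6n.\tag{5}$$

The lower bound comes from local minimizers of $\varphi_\sigma$ for $64$-regular quadratic programs.

The closest earlier result is due to Anitescu [3], who proved that MFCQ and quadratic growth make $\bar x$ an isolated stationary point of (1). Quadratic growth is also known to imply strong metric subregularity of the subdifferential for broad classes of functions [5, 6]. These results hold on a neighborhood that depends on the individual problem. We are not aware of an earlier bound on the number of exceptional scales.

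Data-independent counts of a similar kind arise for the central path in linear programming; see [13] for upper bounds and [1] for exponential examples. Our constructions adapt the folding technique of Ben-Tal and Nemirovski [4], developed further in [10]. Polytopes with $\Theta(m^{\lfloor n/2\rfloor})$ vertices on a planar projection were constructed in [2], and the difficulty of quadratic programs with one negative eigenvalue goes back to [12]. Here we need the vertices to form a geometric progression around a well-conditioned solution.

Section 2 locates the exceptional scales and proves the upper bound in (5). Section 3 proves the lower bound and treats global minimizers of the logarithmic barrier function. Section 4 deals with problems whose constraints are all active.

## 2 Error Estimates outside the Exceptional Scales

Set $c=f'(\bar x)$ and

$$P=\{\xi\in\mathbb R^n\mid G(\bar x)+G'(\bar x)\xi\le0\}.$$

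Under MFCQ a Lagrange multiplier exists at $\bar x$, and hence

$$\langle c,\xi\rangle\ge0\quad\forall\,\xi\in P.\tag{6}$$

Let $\mathcal N_P(\xi)$ be the normal cone to $P$ at $\xi$. The *slope* of the linearized problem at $\xi\in P$ is $s(\xi)=\operatorname{dist}(-c,\mathcal N_P(\xi))$. Denote by $S$ the set of nonzero values of $s$. The normal cone is constant on the relative interior of a face, so each nonempty face of $P$ contributes at most one element to $S$.

**Theorem 1.** *Let (1) be $\kappa$-regular, $0<\varepsilon\le1$, and $K=10^4\kappa^7/\varepsilon^2$. Let $x\in D$ and $\mu\ge0$ satisfy $\frac{\partial L}{\partial x}(x,\mu)=0$, and set $\eta=-\langle\mu,G(x)\rangle$. Suppose that $r=\|x-\bar x\|\le1/K$, and that $r\notin[\rho/K,K\rho]$ for every $\rho\in S$. Then*

$$f(x)-f(\bar x)\le(1+\varepsilon)\eta,\qquad\|x-\bar x\|\le(2\kappa\eta)^{1/2}.\tag{7}$$

*Proof.* Take $\bar x=0$ and $f(0)=0$. By (R3), the second inequality in (7) follows from the first. We assume that $f(x)>(1+\varepsilon)\eta$, so that $r>0$, and we find a slope in $[r/K,Kr]$. Put

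$$C=13\kappa^3,\qquad\theta=\frac{\varepsilon}{6\kappa C},\qquad M=\frac{2C}{\varepsilon}.$$

Then $K\ge4M/\theta$, and so $r\le\theta/(4M)$.

We first bound the multiplier. By (R1), $\|f'(x)\|\le2\kappa$ and $\eta<f(x)\le2\kappa$. By (R1) and (R2),

$$G_i(x)+\langle G_i'(x),\bar\xi-x\rangle\le-1/\kappa+2\kappa r\le-1/(2\kappa).$$

Multiplying by $\mu_i$, summing, and using stationarity, we get

$$\|\mu\|_1\le2\kappa\big(\eta+\langle f'(x),\bar\xi-x\rangle\big)\le12\kappa^2.$$

Thus $L(\cdot,\mu)$ satisfies the bounds of (R1) with $C$ in place of $\kappa$.

Let $\hat L(\xi)=\langle c,\xi\rangle+\langle\mu,G(0)+G'(0)\xi\rangle$ be the linearization of $L(\cdot,\mu)$ at $0$. Let $g$ be its gradient, and let $H$ be the Hessian of $L(\cdot,\mu)$ at $0$. Stationarity gives $\|g\|\le Cr$ and $\|g+Hx\|\le Cr^2/2$. Substituting the latter into the second-order expansion of $L(x,\mu)$ yields

$$|L(x,\mu)-\hat L(x/2)|\le Cr^3.\tag{8}$$

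Also, by our assumption and (R3),

$$L(x,\mu)=f(x)-\eta\ge\frac\varepsilon2f(x)\ge\frac{\varepsilon r^2}{2\kappa}=3C\theta r^2.\tag{9}$$

For $\xi\in P$ we have $\langle c,\xi\rangle\ge\hat L(\xi)\ge\hat L(x/2)-Cr\|\xi-x/2\|$. Since $r\le\theta$, (8) and (9) imply

$$\langle c,\xi\rangle\ge\theta r^2\quad\text{for all }\xi\in P\text{ with }\|\xi-x/2\|\le\theta r.\tag{10}$$

On the other hand, $\hat L(0)\le0$. Hence (8) and (9) give $\varepsilon f(x)/2\le Cr^2$, that is,

$$f(x)\le Mr^2.\tag{11}$$

Consequently $\langle c,x\rangle\le(M+\kappa/2)r^2$. Since $0$ and $x$ are feasible, every component of $G(0)+G'(0)x/2$ is at most $\kappa r^2/4$. By (R2), the point $\hat\xi=(1-\kappa^2r^2)x/2+\kappa^2r^2\bar\xi$ therefore satisfies

$$\hat\xi\in P,\qquad\|\hat\xi-x/2\|\le Mr^2,\qquad\langle c,\hat\xi\rangle\le Mr^2.\tag{12}$$

Let $\tilde\xi$ minimize $\langle c,\xi\rangle+\beta\|\xi-\hat\xi\|^2$ over $P$, where $\beta=4M/\theta^2$. Comparison with $\hat\xi$, together with (6) and (12), shows that $\|\tilde\xi-\hat\xi\|\le\theta r/2$. The optimality condition for $\tilde\xi$ then gives

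$$s(\tilde\xi)\le2\beta\|\tilde\xi-\hat\xi\|\le Kr.$$

Moreover, $\|\tilde\xi-x/2\|\le\theta r$. Thus $\|\tilde\xi\|\le r$, and (10) applies to $\tilde\xi$. For each $\zeta\in\mathcal N_P(\tilde\xi)$ we have $\langle\zeta,\tilde\xi\rangle\ge0$, because $0\in P$. Therefore

$$r\|c+\zeta\|\ge\langle c+\zeta,\tilde\xi\rangle\ge\theta r^2.$$

Hence $s(\tilde\xi)\ge\theta r\ge r/K$, contrary to the hypothesis on $r$. $\square$

The constant $K$ does not depend on $n$ or $m$, and the exceptional scales depend only on the linearization of the problem. It remains to count them.

**Corollary 1.** *For a $\kappa$-regular problem with $n\ge2$, and for $K=10^4\kappa^7$, the set $\mathcal E(K)$ is covered by at most*

$$\min\left\{2^m,\ 2^{n+1}\binom{m+n+1}{\lfloor n/2\rfloor}\right\}$$

*$K$-scales. In particular, the upper bound in (5) holds.*

*Proof.* By Theorem 1 with $\varepsilon=1$, it suffices to count the nonempty faces of $P$. There are at most $2^m$ of them.

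By (R2), $P$ has nonempty interior. Intersect it with a simplex whose interior meets the relative interior of every nonempty face. The result is an $n$-dimensional polytope with $m'\le m+n+1$ facets and at least as many faces as $P$.

By McMullen's Upper Bound Theorem [11], this polytope has no more faces than the dual of the cyclic $n$-polytope with $m'$ vertices. That dual is simple, so each of its vertices lies in $2^n$ faces. With $d=\lfloor n/2\rfloor$, its number of vertices is

$$\binom{m'-\lceil n/2\rceil}{d}+\binom{m'-d-1}{\lceil n/2\rceil-1}\le2\binom{m'}{d}.$$

This proves the first assertion. For $m\ge6n$, the bound is at most $2^{2d+2}(2em/d)^d\le(100m/d)^d$. $\square$

Since $S$ is finite, (7) holds for any single problem once $x$ is close enough to $\bar x$. Thus, for data this smooth, the logarithm in [9, Theorem 3] is asymptotically unnecessary. This consequence is close to the results of [3, 5] and is not our main point. The use of quadratic homogeneity in (8) also has a counterpart in [5].

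Stronger assumptions reduce the count drastically. If (R3) is replaced by linear growth, $f(x)\ge f(\bar x)+\|x-\bar x\|/\kappa$, then (11) is impossible for $0<r\le1/K$, and there are no exceptional scales.

Suppose instead that $G'(\bar x)$ has full row rank, with singular values in $[1/\chi,\chi]$. Let $\bar\mu$ be the unique multiplier, and let $J$ index the constraints of $P$ that are inactive at $\xi$. Then $\|\bar\mu_J\|/\chi\le s(\xi)\le\chi\|\bar\mu_J\|$. Every element of $S$ is therefore within a factor $\chi\sqrt m$ of a component of $\bar\mu$, and $m$ scales suffice after multiplying $K$ by this factor. We show next that MFCQ alone permits exponentially many.

## 3 Sharpness of the Count

Consider minimizing $y-(1-\gamma)w^2$, with $\gamma>0$ small, over a polygon inscribed in the parabola $y=w^2$ and having the origin as a vertex. Vertices in geometric progression near the origin are local minimizers, while the growth constant stays of order $\gamma$. This gives about $m$ exceptional scales in the plane. To obtain more, we represent such a polygon with few inequalities.

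We shall use the following observation twice. Suppose that a finite system of homogeneous linear inequalities in $(y,w,z)$, with $y$ scalar, holds strictly at a point $(1,0,z^0)$. After substituting $z+yz^0$ for $z$, every inequality can be written as $y\ge\ell(w,z)$ with $\ell$ linear. The substitution changes neither the set of $(y,w)$ for which the system is solvable nor the solutions with $y=0$.

**Lemma 1.** *Let $d,k\ge1$ be integers, $N=k^d$, $\lambda>1$, $t_j=\lambda^j$, and*

$$\pi(u,w)=\max_{0\le j\le N}\{(t_j+t_{j+1})w-t_jt_{j+1}u\}.$$

*There are $d(k+1)$ linear functions $\ell_i$ of $(u,w,z)\in\mathbb R\times\mathbb R\times\mathbb R^{2d-2}$ such that, whenever $u\ge0$, we have $\ell_i(u,0,0)\le0$ for all $i$, and*

$$y\ge\pi(u,w)\iff\text{there is }z\text{ with }y\ge\ell_i(u,w,z)\text{ for all }i.$$

Note that $\pi(1,\cdot)$ is the piecewise linear interpolant of $w^2$ at $t_0,\dots,t_{N+1}$.

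*Proof.* Let $\psi(s)=\lambda^{s+1/2}u+\lambda^{-s-1/2}y$. The inequality $y\ge\pi(u,w)$ is equivalent to

$$(\lambda^{1/2}+\lambda^{-1/2})w\le\min_{j=0,\dots,N}\psi(j).\tag{13}$$

Put $h_l=k^{d-l}$ and $\alpha_{l,i}=\sinh(ih_l\ln\lambda)/\sinh(kh_l\ln\lambda)\ge0$. For $l=1,\dots,d$ and $i=0,\dots,k$, the addition formulas give

$$\psi(s+ih_l)=\alpha_{l,k-i}\psi(s)+\alpha_{l,i}\psi(s+h_{l-1}).\tag{14}$$

Consider the $d(k+1)$ inequalities

$$z_{l,\,i\bmod2}\le\alpha_{l,k-i}z_{l-1,0}+\alpha_{l,i}z_{l-1,1},\qquad l=1,\dots,d,\quad i=0,\dots,k.\tag{15}$$

Here $z_{0,0}=\psi(0)$, $z_{0,1}=\psi(N)$, and $z_{d,0}=z_{d,1}=(\lambda^{1/2}+\lambda^{-1/2})w$. The other $2d-2$ entries form the vector $z$. The coefficients are nonnegative, so (15) is solvable if and only if it is solved by taking $z_{l,0},z_{l,1}$ as large as possible, successively for $l=1,\dots,d-1$.

For $u\ge0$, the function $\psi$ is either monotone or an increasing function of the distance to some point. Let $\hat s$ minimize it on $[0,N]$, with $\hat s$ an endpoint if $\psi$ is constant. We claim that, with the choice above, $z_{l,0},z_{l,1}$ are the values of $\psi$ at the two ends of an interval $[s_l,s_l+h_l]\subset[0,N]$ that contains $\hat s$ and has integer endpoints.

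This holds for $l=0$. If it holds for $l-1$, then by (14) the right-hand sides at level $l$ are the values $\psi(s_{l-1}+ih_l)$, in direct or reverse order. By the shape of $\psi$, the two smallest values occur at adjacent grid points enclosing $\hat s$. Their indices have opposite parity, which proves the claim for $l$. At level $d$, the smallest right-hand side is accordingly $\min_j\psi(j)$. Hence (15) is solvable exactly when (13) holds.

For $y=w=0$ and $u\ge0$, the vector $z=0$ solves (15). For $y=1$ and $u=w=0$, all inequalities are strict if $z_{l,0}=z_{l,1}>0$ are successively chosen small enough. The observation preceding the lemma completes the proof. $\square$

The next fact is a version of the classical local convergence result for barrier methods [7].

**Lemma 2.** *Let the $G_i$ be convex, $D^0\ne\emptyset$, and $V\subset\mathbb R^n$ open. Suppose that the set $W=\{x\in D\cap\operatorname{cl}V\mid f(x)\le\tau\}$ is compact, lies in $V$, and contains a point with $f(x)<\tau$. Then, for all small $\sigma>0$, the function $\varphi_\sigma$ has a local minimizer $x_\sigma\in W$, and $\eta_\sigma\to0$ as $\sigma\to0+$.*

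*Proof.* Since $D^0$ is dense in $D$, the infimum of $f$ on $W\cap D^0$ equals $\min_Wf<\tau$. Each term $b(-G_i(x))$ is bounded below on $W\cap D^0$ and tends to infinity as $G_i(x)\to0$. Hence $\varphi_\sigma$ attains its minimum on this set at some $x_\sigma$, and both $\varphi_\sigma(x_\sigma)$ and $f(x_\sigma)$ tend to $\min_Wf$. For small $\sigma$, therefore, $x_\sigma$ is interior to $W\cap D^0$. Finally, $\eta_\sigma$ equals either $m\sigma$ or $\varphi_\sigma(x_\sigma)-f(x_\sigma)$. $\square$

**Theorem 2.** *Let $d,k\ge1$, $n\ge2d$ and $m\ge d(k+1)+4$. For every $K\ge1$ there is a $64$-regular problem with $n$ variables, $m$ linear constraints, and a quadratic objective with one negative eigenvalue, which has the following property. For either barrier and all small $\sigma>0$, the function $\varphi_\sigma$ has $k^d+2$ local minimizers within distance $1/K$ of $\bar x$ that violate (4), and no two of their distances to $\bar x$ lie in one $K$-scale. In particular, the lower bound in (5) holds.*

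*Proof.* We may take $n=2d$ and $m=d(k+1)+4$. Further variables can be appended to $z$ below, and constraints can be repeated.

Fix $0<\gamma\le1/32$ and $\lambda>12K^2/\gamma$, and take $N$, $t_j$ and $\ell_i$ from Lemma 1. For small $\delta>0$, put $r_j=\delta t_j$ for $j=0,\dots,N+1$. We require in particular that $12r_{N+1}\le\min\{\gamma,1/K\}$. With $x=(y,w,z)$, consider the problem

$$\begin{aligned}\text{minimize }\ &f(x)=y-(1-\gamma)w^2+\|z\|^2\\ \text{subject to }\ &y\ge\ell_i(\delta^2,\delta w,\delta^{1/2}z),\quad i=1,\dots,d(k+1),\\ &y\ge-w,\quad y\ge r_0w,\quad y\ge(1+r_{N+1})w-r_{N+1},\quad y\le1.\end{aligned}\tag{16}$$

Each $G_i$ is the difference of the two sides of the corresponding inequality. The point $\bar x=0$ is feasible. By Lemma 1, the projection of $D$ onto the $(w,y)$-plane is the convex hull of the points $(t,t^2)$, where $t$ runs through the *nodes* $-1,0,r_0,\dots,r_{N+1},1$. Thus $w^2\le y\le1$ on $D$, and

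$$f(x)\ge\gamma y+\|z\|^2\ge\frac\gamma2\|x\|^2\quad\forall\,x\in D.\tag{17}$$

For small $\delta$, all constraint gradients have norm at most $3$. The vector $\bar\xi=(1/2,0,0)$ satisfies (R2) with margin $1/2$. Hence (16) is $(2/\gamma)$-regular.

If $x\in D$ and $w$ lies between consecutive nodes $t<t'$, then

$$f(x)\ge y-w^2\ge(w-t)(t'-w).\tag{18}$$

Choose $z^j$, independently of $\delta$, with $t_j^2\ge\ell_i(1,t_j,z^j)$ for all $i$. Then $x^j=(r_j^2,r_j,\delta^{3/2}z^j)$ is feasible. For small $\delta$,

$$f(x^j)=\gamma r_j^2+\delta^3\|z^j\|^2\le2\gamma r_j^2.\tag{19}$$

Let $V=\{x\mid r_j/2<w<2r_j\}$ and $\tau=3\gamma r_j^2$. By (18), $f\ge r_j^2/8>\tau$ at feasible points on the boundary of $V$. In view of (17) and (19), Lemma 2 applies. It gives a local minimizer $x_\sigma$ with

$$r_j/2\le\|x_\sigma\|\le3r_j$$

and $\eta_\sigma\to0$. This minimizer violates (4) for small $\sigma$. Distances belonging to different $j$ differ by a factor of at least $\lambda/6>K^2$. Taking $\gamma=1/32$ proves the first assertion.

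For (5), take $d=\lfloor n/2\rfloor$ and $k=\lfloor(m-4)/d\rfloor-1$. Then $k\ge m/(2d)$ whenever $m\ge6n$. $\square$

The subproblem solutions in [9] are global minimizers. For the logarithmic barrier, even these can violate (3) by any prescribed factor on $\Omega(m^{\lfloor n/2\rfloor})$ scales, for fixed $n$ and with $\kappa$ depending only on that factor.

**Proposition 1.** *Let $b$ be the logarithmic barrier. Let $d,k\ge1$, $n\ge2d$, $m=5(d(k+1)+4)$ and $0<\gamma\le1/32$. For every $K\ge1$ there are a $(2/\gamma)$-regular quadratic program and $k^d+2$ values of $\sigma$ for which all global minimizers $x_\sigma$ satisfy $\|x_\sigma-\bar x\|\le1/K$ and*

$$f(x_\sigma)-f(\bar x)\ge\frac{\ln(1/\gamma)}{120}\,m\sigma.$$

*The distances $\|x_\sigma-\bar x\|$ for two different such values never lie in one $K$-scale.*

*Proof.* Let $m_0=m/5$, and add $4m_0$ copies of the constraint $y\ge-w$ to (16). Global minimizers exist by (17), since the barrier term decreases at most logarithmically in $\|x\|$. Fix $j$, and put

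$$r=r_j,\qquad\Gamma=\ln(1/\gamma),\qquad\sigma=\frac{6\gamma r^2}{m_0\Gamma}.$$

We claim that no $x\in D^0$ with $|w|\le r/2$ and $y+w\le2\gamma r$ is a global minimizer. Let $x'=(1-\gamma)x^j+\gamma x$. Every slack $-G_i$ at $x'$ is at least $\gamma$ times its value at $x$. The slack of the added constraints at $x'$ is at least $r/2$, so it increases by a factor of at least $1/(4\gamma)\ge\gamma^{-1/2}$. By (19),

$$f(x')\le(1-\gamma)f(x^j)+\gamma f(x)+\gamma(r-w)^2\le f(x)+5\gamma r^2.$$

Therefore $\varphi_\sigma(x')-\varphi_\sigma(x)\le5\gamma r^2+\sigma(m_0\Gamma-2m_0\Gamma)<0$, which proves the claim.

The claim excludes all points with $\|x\|\le\gamma r$. It also excludes those with $f(x)\le\gamma r^2/4$. Indeed, for such a point (17) gives $w^2\le y\le r^2/4\le\gamma r$. The node preceding $r$ is at most $\gamma r/2$, so (18) gives $w\le\gamma r$. Consequently,

$$\|x_\sigma\|>\gamma r,\qquad f(x_\sigma)>\gamma r^2/4=\Gamma m\sigma/120.$$

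Now compare $x_\sigma$ with $\gamma x_\sigma/2$. At the latter point the objective is at most $f(x_\sigma)/2$, by (17), and every slack is at least $\gamma/2$ times its value at $x_\sigma$. Hence

$$f(x_\sigma)\le2m\sigma\ln(2/\gamma)\le72\gamma r^2,\tag{20}$$

and $\|x_\sigma\|\le12r$. The choices of $\lambda$ and $\delta$ give the remaining assertions. $\square$

By (20), the loss for global minimizers in this example is only logarithmic in $1/\gamma$. The unbounded loss in Theorem 2 comes from local minimizers.

## 4 The Case when All Constraints Are Active

Problem (16) has constraints that are nearly active at $\bar x$ without being active. In fixed dimension, the growth of the count with $m$ requires inactive constraints.

**Proposition 2.** *Let (1) be $\kappa$-regular, $G(\bar x)=0$, and $K=10^4\kappa^7$. Then $\mathcal E(K)$ is covered by $K^n$ $K$-scales, whatever the value of $m$.*

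*Proof.* We use the notation of the proof of Theorem 1, with $\varepsilon=1$. Let $x$ and $x'$ be stationary points, possibly for different values of $\sigma$, that violate (4) and have norms $r,r'\le1/K$. Both satisfy (10) and (12).

Suppose that $\|x/r-x'/r'\|\le\theta$ and $r'<\theta r/(2M)$. Let $\hat\xi'$ be the point (12) for $x'$. Since $P$ is a cone, $\xi=(r/r')\hat\xi'$ belongs to $P$. Moreover,

$$\|\xi-x/2\|\le Mrr'+\theta r/2\le\theta r,\qquad\langle c,\xi\rangle\le Mrr'<\theta r^2,$$

contradicting (10). Thus violating points whose directions are within $\theta$ of each other have norms within a factor $2M/\theta\le K$. The unit sphere is covered by $(1+4/\theta)^n\le K^n$ sets of diameter at most $\theta$. $\square$

When the dimension grows, however, activity of all constraints does not restore a polynomial count.

**Theorem 3.** *For every integer $d\ge2$ there are $n,m=\Theta(d^2)$ and $\kappa=O(d^3)$ with the following property. For every $K\ge1$ there is a $\kappa$-regular problem with $n$ variables, a quadratic objective, and $m$ constraints, all active at $\bar x$, for which $\mathcal E(K)$ cannot be covered by fewer than $2^d-1$ $K$-scales. One constraint is convex quadratic and the others are linear. The assertion holds for either barrier, and the violating points are local minimizers of $\varphi_\sigma$.*

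*Proof.* We build a polyhedral cone whose rays over different vertices of a cube have slopes of different orders. We then place a local minimizer near each of these rays.

Let $\lambda=18(d+1)K$ and $\Lambda_i=\lambda^{3^{d-i}}$ for $i=0,\dots,d$. Let $\pi_i$ be the function of Lemma 1 with $k=3$ and with $\Lambda_i$ in place of $\lambda$. For $a\in\{0,1\}^d\setminus\{0\}$, set

$$t_0(a)=1,\qquad t_i(a)=\prod_{l\le i}\Lambda_l^{a_l},\qquad T_a=t_d(a)^2.$$

Each $t_i(a)$ equals $\Lambda_i^j$ for an integer $0\le j\le3^d$. The numbers $T_a$ are distinct positive powers of $\lambda^2$. Since $\prod_{l\ge i}\Lambda_l^2\le\Lambda_{i-1}$, we have

$$T_a\le\Lambda_{i-1}t_{i-1}(a)^2,\qquad i=1,\dots,d.\tag{21}$$

For $y\in\mathbb R$ and $w=(u,v_1,\dots,v_d)\ge0$, consider the following system in auxiliary variables $p_i,q_i$, where $q_0=u$:

$$\begin{gathered}q_i\ge q_{i-1},\qquad q_i\ge\Lambda_i(q_{i-1}-p_i),\qquad y\ge\pi_{i-1}(v_i,p_i)\qquad(i=1,\dots,d),\\ y\ge\pi_d(u,q_d).\end{gathered}\tag{22}$$

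It is solvable for $y=T_a$ and $w=w^a=(1,1-a_1,\dots,1-a_d)$: take $q_i=t_i(a)$ and $p_i=(1-a_i)t_{i-1}(a)$.

We claim that every solution with $y\ge0$ satisfies, for each $a\ne0$,

$$(d+1)\frac y{T_a}\ge\frac u2-\sum_{i:\,a_i=1}v_i.\tag{23}$$

Put $\tilde q_i=q_i/t_i(a)$, so that $\tilde q_0=u$. If $a_i=0$, then $\tilde q_i\ge\tilde q_{i-1}$. If $a_i=1$, then $\tilde q_i\ge\tilde q_{i-1}-p_i/t$, where $t=t_{i-1}(a)$. The linear piece of $\pi_{i-1}$ with nodes $t$ and $\Lambda_{i-1}t$, together with (21), gives

$$\frac{p_i}t\le v_i+\frac y{\Lambda_{i-1}t^2}\le v_i+\frac y{T_a}.$$

Hence $\tilde q_d\ge u-\sum_{a_i=1}v_i-dy/T_a$. The piece of $\pi_d$ with nodes $t_d(a)/\lambda$ and $t_d(a)$ gives $\tilde q_d\le u/2+y/T_a$. These two inequalities prove (23).

Replace each inequality of (22) that involves some $\pi_i$ by the system from Lemma 1, with new auxiliary variables each time. The resulting linear system holds strictly at $y=1$, $w=0$, $p_i=q_i=i\omega$, with $\omega>0$ small and the new variables zero. By the observation preceding Lemma 1, it can be written as $y\ge\ell_i(w,z)$. It has $\Theta(d^2)$ inequalities and $\Theta(d^2)$ auxiliary variables $z$. Fix $z^a$ with $T_a\ge\ell_i(w^a,z^a)$ for all $i$.

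Now put $\alpha=1/(8d+8)$ and $Q=4/\alpha^2$. For small $\delta>0$, consider the problem

$$\begin{aligned}\text{minimize }\ &f(x)=y-Qu^2+8Q\sum_{i=1}^dv_i(u-v_i)+\|z\|^2\\ \text{subject to }\ &y\ge(Q+1)u^2,\qquad0\le v_i\le u\quad(i=1,\dots,d),\\ &y\ge\ell_i(\delta w,\delta^{1/2}z)\quad\text{for all }i.\end{aligned}$$

All constraints are active at $\bar x=0$. On $D$ we have $\|w\|^2\le y$ and $f\ge y/(Q+1)+\|z\|^2$. Thus the sublevel sets of $f$ in $D$ are compact, and

$$f(x)\ge\frac{\|x\|^2}{2(Q+1)}\quad\text{for }x\in D\text{ with }y\le1.\tag{24}$$

For small $\delta$, the direction with $y=1/2$, $u=1/(2\sqrt{d+1})$, $v_i=u/2$ and $z=0$ satisfies (R2) with margin $1/(4\sqrt{d+1})$. The gradients at $0$ are bounded by an absolute constant, and the Hessians have norm $O(Q\sqrt d)$. The problem is therefore $\kappa$-regular with $\kappa=O(d^3)$, independently of $K$.

Fix $a\ne0$ and let $r_a=\delta T_a/(Q+1)$. The point

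$$x^a=\big((Q+1)r_a^2,\ r_aw^a,\ \delta^{1/2}r_az^a\big)$$

is feasible, and $f(x^a)=r_a^2(1+\delta\|z^a\|^2)\le2r_a^2$ for small $\delta$. Write $\Delta_i=|v_i-(1-a_i)u|$, and let

$$V=\Big\{x\ \Big|\ \alpha r_a<u<2r_a,\ \ \sum_i\Delta_i<u/4\Big\},\qquad\tau=3r_a^2.$$

Then $x^a\in V$. At a feasible boundary point of $V$, one of the following cases occurs.

- If $u=2r_a$, then $f\ge u^2=4r_a^2$.
- If $\sum_i\Delta_i=u/4$, then $v_i(u-v_i)=\Delta_i(u-\Delta_i)\ge3u\Delta_i/4$. Hence $f\ge3Qu^2/2\ge6r_a^2$.
- If $u=\alpha r_a$, apply (23) to $(y,\delta w)$. This gives $y\ge2\alpha\delta T_au=2(Q+1)u^2$, and so $f\ge Qu^2=4r_a^2$.

In every case $f>\tau$. Lemma 2 therefore gives local minimizers $x_\sigma\in V$ with $f(x_\sigma)\le\tau$ and $\eta_\sigma\to0$. For small $\delta$, (24) yields

$$\alpha r_a\le\|x_\sigma\|\le40(d+1)r_a\le1/K.$$

These points violate (4) for small $\sigma$. Distances belonging to different $a$ differ by a factor of at least $\lambda^2\alpha/(40(d+1))>K^2$. $\square$

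## 5 Concluding Remarks

For $\kappa$-regular problems, the gap inequality (3) of convex programming holds near $\bar x$, up to a factor $1+\varepsilon$, outside scales determined by the linearized problem. In fixed dimension $n\ge2$, the worst-case number of scales on which (4) fails has the same order as the maximal number of faces of a polyhedron with $m$ facets. So the asymptotic estimates of [9] cannot be made uniform over stationary points, even for linear constraints, and (5) measures the extent of the failure.

The exceptional distances in our examples decrease at least geometrically. Their exponential number thus becomes visible only at extremely high accuracy, and the examples are not complexity lower bounds in the bit model.

One gap remains. When all constraints are active and $\kappa$ is polynomial in $m$, the worst-case count lies between $2^{\Omega(\sqrt m)}$ and $2^m$, by Theorem 3 and Corollary 1. We do not know its true order.
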